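# EXACT FIBRE DIMENSIONS AND GLOBAL IDENTIFIABILITY FOR QUADRATIC GRAPH READOUTS OF EVERY FILTER DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $M$ be a symmetric matrix attached to a graph on $n$ vertices. We study how much of a vertex signal $X\in\mathbb R^{n\times d}$ is retained by the readout $\mathbf q_K(X)=(X^TX,X^TMX,\dots,X^TM^KX)$. Recent work found its generic fibre dimension for $K=1$, provided that $M$ has simple spectrum or $d\ge n$. We give an exact formula for every $M$, $d$ and $K$. It depends on $M$ only through the eigenvalue multiplicities. We also give a numerical condition under which a generic signal is determined globally, up to the orthogonal symmetries of $M$. The condition is necessary whenever all multiplicities are below $d$. For example, if the spectrum is simple, $d\ge2$ and $K=2s-1$, local identifiability holds exactly when $n\le s(d+1)$, and global identifiability exactly when $n<s(d+1)$. Filter degree can therefore substitute for channels.

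## 1 INTRODUCTION

A graph neural network ends with a readout, which turns the matrix $X$ of vertex features into a vector of fixed size. The signals sharing a readout value form a fibre, and the generic fibre dimension $\delta$ counts the degrees of freedom that are lost. Anonymous (2026, Theorem 3.4) proved that $\mathbf q(X)=(X^TX,X^TMX)$ satisfies

$$\delta(\mathbf q)\ge\max\{d(n-d-1),0\},\tag{1}$$

with equality if $M$ has simple spectrum. For $d\ge n$, that paper also treats repeated eigenvalues and shows that higher powers of $M$ add no information.

When there are fewer channels than vertices, three questions remain. What is $\delta$ if eigenvalues repeat? How much do higher powers of $M$ help? When is the signal determined among all signals, rather than only nearby ones? We address them for

$$\mathbf q_K(X)=(X^TM^iX)_{i=0}^K\in\mathrm{Sym}_d^{K+1}.$$

This readout determines $X^Tp(M)X$ for every polynomial filter $p$ of degree at most $K$. It is invariant under the group $O(n)_{:M}$ of orthogonal matrices commuting with $M$. We call it *globally identifiable* if the whole fibre through a generic signal is one orbit of this group. We write $x_+=\max(x,0)$.

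Table 1: Special cases of Theorem 3.1. The $m_j$ are the eigenvalue multiplicities. In the last two rows, $d\ge2$, $s\ge1$ and $b=n-sd$.

| Setting | $\delta(\mathbf q_K)$ |
|---|---|
| $K=1$, any $M$, $d\le n$ | $d(n-d-1)+\sum_j\binom{(m_j+d-n)_++1}{2}$ |
| $K=2s-1$, simple spectrum | $d\,(b-s)_+$ |
| $K=2s$, simple spectrum | $\Big(\binom{b_++1}{2}-\binom{(b-d)_+}{2}-n\Big)_+$ |

**Contributions.**

- We compute $\delta(\mathbf q_K)$ with no assumption on $M$, $d$ or $K$ (Theorem 3.1).
- For $d<n$, we deduce that (1) is an equality exactly when every multiplicity is at most $n-d$ (Corollary 3.1).
- We decide global identifiability, apart from one borderline case in which some multiplicity is at least $d$ (Theorem 3.2).
- For simple spectrum we obtain the sharp local and global thresholds in every degree (Corollary 3.2).

### RELATED WORK

**Quadratic readouts.** Wang & Ji (2023) use $X^TX$ for graph pooling. The fibre dimension problem for readouts, and the results quoted above, are due to Anonymous (2026). The numbers $(m_j+d-n)_+$ in Table 1 are the multiplicities that interlacing forces on a $d$-dimensional compression of $M$; compare Fan & Pall (1957).

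**Interpolation by symmetric matrices.** We reduce the problem to counting symmetric matrix polynomials with prescribed kernels. The closest earlier results that we know concern two special cases. If $M$ has exactly $K+2$ distinct eigenvalues, the count is equivalent to counting the quadrics through a generic arrangement of subspaces, which was done by Carlini et al. (2012, Theorem 4.3). Their removal of forced intersections, and their use of four half-dimensional subspaces, have counterparts in Proposition 3.2 and Lemma 3.1. For $K=2$ and $n$ generic eigenpairs with $d<n\le 2d$, Cai et al. (2009) show that nonsingular solutions exist exactly when $n<d+(1+\sqrt{1+8d})/2$. Our count covers all degrees, spectra and kernel dimensions, and its proof uses neither result.

**Sources of the methods.** Studying a general object through the image of a map of maximal rank is the approach of Schofield (1992) and Crawley-Boevey (1996) to quiver representations. We adapt it to symmetric forms on parabolic bundles (Mehta & Seshadri, 1980), and make the outcome explicit with the parity polytope of Jeroslow (1975). For global identifiability we adapt the stress argument of Connelly (2005) and the mod 2 degree argument of Gortler et al. (2010).

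## 2 GENERIC FIBRE DIMENSION AS AN INTERPOLATION PROBLEM

A property is *generic*, or holds at a *general* point, if it holds on a nonempty Zariski open set. We use the following standard fact.

**Proposition 2.1** (Anonymous, 2026, Proposition 2.1). *For a proper polynomial map $f:\mathbb R^a\to\mathbb R^b$, the fibres through an open dense set of points are manifolds of dimension $\delta(f)=a-\max_x\operatorname{rank}\mathcal Df|_x$.*

The map $\mathbf q_K$ is proper because $\operatorname{tr}X^TX=\|X\|^2$.

**Notation 2.1.** Let $\lambda_1,\dots,\lambda_\ell$ be the distinct eigenvalues of $M$, with multiplicities $m_j$, and put $r_j=\min(m_j,d)$. In an orthonormal eigenbasis, $X$ consists of blocks $X_j\in\mathbb R^{m_j\times d}$. Then $\mathbf q_K=\Phi\circ\Gamma$, where

$$\Gamma(X)=(X_j^TX_j)_{j=1}^{\ell},\qquad \Phi(G)=\Big(\sum_j\lambda_j^iG_j\Big)_{i=0}^K.$$

The fibres of $\Gamma$ are the orbits of $O(n)_{:M}\cong\prod_jO(m_j)$. Its image is $Y=\{G:G_j\succeq0,\ \operatorname{rank}G_j\le r_j\}$, of dimension $\sum_j\big(dr_j-\binom{r_j}2\big)$. We set

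$$\delta_0=nd-\dim Y=\sum_j\Big[\binom{m_j}2-\binom{m_j-r_j}2\Big],\qquad \chi=(K+1)\binom{d+1}2-\dim Y.$$

Thus $\delta_0$ is the dimension of a generic orbit.

Let $\mathcal U$ be the product of Grassmannians parametrising tuples $U=(U_j)$ of subspaces $U_j\subseteq\mathbb C^d$ of codimension $r_j$. Define

$$H(U)=\{P\in\mathrm{Sym}_d(\mathbb C)[t]:\ \deg P\le K,\ \operatorname{im}P(\lambda_j)\subseteq U_j\text{ for all }j\}.$$

Let $h$ be the minimum of $\dim H(U)$. It is attained on a dense open set $\mathcal U^\circ$. Counting equations gives $h\ge\chi$.

**Lemma 2.1.** *For every $X$, the annihilator of the image of $\mathcal D\mathbf q_K|_X$ consists of the symmetric $P=\sum_{i\le K}P_it^i$ with $X_jP(\lambda_j)=0$ for all $j$. Consequently*

$$\delta(\mathbf q_K)=nd-(K+1)\binom{d+1}2+h=\delta_0+h-\chi.\tag{2}$$

*Proof.* Pairing $(P_i)$ with $\mathcal D\mathbf q_K|_X(\dot X)$ by the trace gives $2\sum_j\operatorname{tr}(\dot X_j^TX_jP(\lambda_j))$. This proves the first claim. When the blocks have full rank, the complexified annihilator is $H(U)$ with $U_j=\ker X_j$. Every real point of $\mathcal U$ arises in this way, and real points are Zariski dense. Now apply Proposition 2.1. □

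The following solutions can make $h$ exceed $\chi_+$.

**Example 2.1.** For $J\subseteq\{1,\dots,\ell\}$, put

$$s_J=\Big\lfloor\frac{K-|J|}2\Big\rfloor,\qquad a_J=d(s_J+1)-\sum_{j\notin J}r_j.$$

Call $J$ *admissible* if $|J|\equiv K\pmod 2$. The space

$$H_J=\{f\in\mathbb C^d[t]:\ \deg f\le s_J,\ f(\lambda_j)\in U_j\text{ for }j\notin J\}$$

has dimension at least $a_J$. For admissible $J$ and $f,g\in H_J$,

$$\prod_{j\in J}(t-\lambda_j)\,(fg^T+gf^T)\in H(U).\tag{3}$$

## 3 THE FIBRES OF THE READOUTS

Let $\mathcal J$ be the family of admissible sets with $a_J>0$. Its members have $s_J\ge0$. Put

$$A=\sum_{J\in\mathcal J}a_J,\qquad B=\sum_{J\in\mathcal J}\binom{a_J+1}2.$$

Call the parameters *singular* if $A<d$ and $\chi\le B$, and *regular* otherwise.

**Theorem 3.1.** *For every $M\in\mathrm{Sym}_n$, $d\ge1$ and $K\ge0$,*

$$\delta(\mathbf q_K)=\begin{cases}\delta_0,&A\ge d,\\ \delta_0+(B-\chi)_+,&A<d.\end{cases}$$

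*More precisely, let $U$ be general. For regular parameters, $h=\chi$ and some $P\in H(U)$ has $\det P\not\equiv0$ and $\operatorname{im}P(\lambda_j)=U_j$ for all $j$. For singular parameters, $h=B$ and $H(U)$ is spanned by the solutions (3).*

**Theorem 3.2.** *If the parameters are regular, or $\ell\le K+1$, then $\mathbf q_K$ is globally identifiable. Otherwise the fibre through a generic signal consists of*

1. *infinitely many orbits if $\chi<B$;*
2. *finitely many orbits if $\chi=B$, and at least two if also $m_j<d$ for all $j$.*

Sections 3.1–3.3 prove Theorem 3.1, and Section 3.4 proves Theorem 3.2. Section 3.5 derives Table 1.

### 3.1 Parabolic Bundles and Their Types

We work on $\mathbb P^1_{\mathbb C}$, where polynomials of degree at most $K$ are the sections of $\mathcal O(K)$. We often use that a map of coherent sheaves with torsion cokernel is surjective on $H^1$.

A *parabolic bundle* $\mathcal E$ is a vector bundle $E$ with a subspace $U_j$ of each fibre $E|_{\lambda_j}$. Its *type* is $\alpha=(k,e,\rho_1,\dots,\rho_\ell)$, where $k$ is the rank, $e$ the degree and $\rho_j=\operatorname{codim}U_j$. A subbundle carries the intersections with the $U_j$, and a quotient carries their images, so types add. A point $U\in\mathcal U$ makes $\mathcal O^d$ a parabolic bundle $\mathcal V$ of type $\nu=(d,0,r_1,\dots,r_\ell)$.

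Let $\mathcal Hom(\mathcal E,\mathcal E')$ be the sheaf of maps sending each $U_j$ into $U_j'$. Let $S(\mathcal E)\subseteq(\mathrm{Sym}^2E)(K)$ be the sheaf of sections whose value at each $\lambda_j$ lies in $\mathrm{Sym}^2U_j$. By Riemann–Roch, their Euler characteristics are

$$\langle\alpha,\alpha'\rangle=kk'+ke'-k'e-\sum_j(k-\rho_j)\rho_j',$$

$$\chi(\alpha)=(K+1)\binom{k+1}2+(k+1)e-\sum_j\Big(k\rho_j-\binom{\rho_j}2\Big).$$

In particular $H^0(S(\mathcal V))=H(U)$ and $\chi(\nu)=\chi$. We use these polynomials for all $\alpha\in\mathbb R^{\ell+2}$. With $\Delta(\alpha)=Kk+2e-\sum_j\rho_j$, expansion gives

$$2\chi(\alpha)=\langle\alpha,\alpha\rangle+k+(k+1)\Delta(\alpha).\tag{4}$$

Since $\langle\alpha,\alpha'\rangle-\langle\alpha',\alpha\rangle=k\Delta(\alpha')-k'\Delta(\alpha)$, it follows that

$$\chi(\alpha+\alpha')=\chi(\alpha)+\chi(\alpha')+\langle\alpha,\alpha'\rangle+k'\Delta(\alpha).\tag{5}$$

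Let $\mathcal L_J$ be $\mathcal O(-s_J)$ with the zero subspace for $j\in J$ and the whole fibre for $j\notin J$. Write $L_J$ for its type. Then $\operatorname{Hom}(\mathcal L_J,\mathcal V)=H_J$ and $\langle L_J,\nu\rangle=a_J$. Also $\Delta(L_J)$ is $0$ for admissible $J$ and $1$ otherwise.

Put $u_j=u_j(J,\alpha)=k-\rho_j$ for $j\in J$, and $u_j=\rho_j$ for $j\notin J$. Then

$$\langle L_J,\alpha\rangle=k(s_J+1)+e-\sum_{j\notin J}\rho_j=\tfrac12\Big((2-\Delta(L_J))k+\Delta(\alpha)-\sum_ju_j\Big).\tag{6}$$

Substituting this and $\langle\alpha,\alpha\rangle=k^2-\sum_ju_j(k-u_j)$ into (4) gives

$$\chi(\alpha)=\sum_j\binom{u_j+1}2+(k+1)\langle L_J,\alpha\rangle-(1-\Delta(L_J))\binom{k+1}2.\tag{7}$$

For admissible $J$ and $J'$, (6) yields

$$\langle L_J,L_{J'}\rangle=1-\tfrac12|J\triangle J'|.\tag{8}$$

Call them *adjacent* if $|J\triangle J'|=2$, and *distant* if $|J\triangle J'|\ge4$. Pairwise adjacent sets have orthonormal types.

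**Lemma 3.1.** *If $J$ and $J'$ are distant and $\alpha\in\mathbb Z^{\ell+2}$, then*

$$2\chi(\alpha)\ge k+(k+1)\big(\langle L_J,\alpha\rangle+\langle L_{J'},\alpha\rangle\big).$$

*Proof.* Add (7) for $J$ and $J'$. All the terms $\binom{u_j+1}2$ are nonnegative, since the $u_j$ are integers. For $j\in J\triangle J'$ the two values of $u_j$ sum to $k$, so by convexity their terms sum to at least $k^2/4+k/2$. Four such indices contribute at least $k(k+1)+k$. □

We also need two genericity statements, proved in Section A.1.

**Lemma 3.2.** *For $U$ outside a countable union of proper closed subsets of $\mathcal U$:*

1. *every subbundle of $\mathcal V$, of type $\omega$ say, satisfies $\langle\omega,\nu-\omega\rangle\ge0$;*
2. *for each $J$, the sheaf $\mathcal Hom(\mathcal L_J,\mathcal V)$ has $H^0=0$ or $H^1=0$.*

**Lemma 3.3.** *Consider finitely many properties of parabolic bundles that are open in families. If each holds for some bundle of a given type, then one bundle of that type has them all.*

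### 3.2 A Solution of Maximal Rank

The set $Z=\{(U,P):U\in\mathcal U^\circ,\ P\in H(U)\}$ is a vector bundle over $\mathcal U^\circ$, so it is irreducible. Choose $(U,P)\in Z$ that simultaneously maximises the rank $k$ of $P$ over $\mathbb C(t)$ and the ranks of all $P(\lambda_j)$. Such points form a dense open set, so we may also assume that $U$ satisfies Lemma 3.2.

Let $W\subseteq\mathcal O^d$ be the subbundle whose fibre at general $t$ is $\operatorname{im}P(t)$, and let $\pi:\mathcal O^d\to Q$ be the quotient. Denote the induced parabolic bundles by $\mathcal W,\mathcal Q$ and their types by $\omega,\beta$.

**Lemma 3.4.** *We have $H^0(S(\mathcal Q))=0$ and $h=\chi-\chi(\beta)$. If $k=d$, then $h=\chi$ and $\operatorname{im}P(\lambda_j)=U_j$ for all $j$.*

*Proof.* Put $I_j=\operatorname{im}P(\lambda_j)\subseteq U_j\cap W|_{\lambda_j}$ and

$$N_j=\{\xi P(\lambda_j)+P(\lambda_j)\xi^T:\xi\in\mathbb C^{d\times d}\}=\ker\big(\mathrm{Sym}^2\mathbb C^d\to\mathrm{Sym}^2(\mathbb C^d/I_j)\big).$$

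Let $T\subseteq\mathrm{Sym}_d\otimes\mathcal O(K)$ be the sheaf of sections with values in $T_j=\mathrm{Sym}^2U_j+N_j$ at each $\lambda_j$.

Move $U_j$ to $(1+\varepsilon\xi_j)U_j$ and $P$ to $P+\varepsilon\dot P$. The linearised equations of $Z$ are

$$\dot P(\lambda_j)-\xi_jP(\lambda_j)-P(\lambda_j)\xi_j^T\in\mathrm{Sym}^2U_j.$$

The linear system defining $H(U)$ has constant rank on $\mathcal U^\circ$. Hence every choice of $(\xi_j)$ admits a solution $\dot P$, and every solution is tangent to $Z$. This has two consequences.

(i) The map $H^0(T)\to\bigoplus_jT_j/\mathrm{Sym}^2U_j$ is onto. Therefore $H^1(S(\mathcal V))\cong H^1(T)$.

(ii) Every $\dot P\in H^0(T)$ comes from a tangent vector to $Z$. If the rank of a symmetric matrix does not increase along a curve, its derivative vanishes as a bilinear form on its kernel. Our maximality assumptions thus give $\pi\dot P\pi^T=0$ and $\dot P(\lambda_j)\in N_j$.

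The sheaf map $T\to S(\mathcal Q)$, $\dot P\mapsto\pi\dot P\pi^T$, is surjective. Indeed, sections lift through a local splitting of $\pi$ that sends $\pi(U_j)$ into $U_j$. Let $N$ be its kernel. The map

$$\mathcal O^{d\times d}\to N,\qquad \xi\mapsto\xi P+P\xi^T,\tag{9}$$

is onto at general $t$, so $H^1(N)=0$. Hence $H^0(T)\to H^0(S(\mathcal Q))$ is onto and $H^1(T)\cong H^1(S(\mathcal Q))$. The first map is zero by (ii), so $H^0(S(\mathcal Q))=0$. By (i),

$$h-\chi=\dim H^1(S(\mathcal V))=\dim H^1(S(\mathcal Q))=-\chi(\beta).$$

If $k=d$, then $\beta=0$ and $h=\chi$. Let $N'\subseteq T$ consist of the sections with values in the $N_j$. The map (9) lands in $N'$ and is generically onto, so $H^1(N')=0$. Thus $H^0(T)$ surjects onto $\bigoplus_jT_j/N_j\cong\bigoplus_j\mathrm{Sym}^2(U_j/I_j)$. This map is zero by (ii), so $I_j=U_j$. □

The main step is to show that Example 2.1 accounts for every case with $k<d$.

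**Proposition 3.1.** *If $k<d$, then $k=A$ and $h=B$.*

*Proof.* Let $c=d-k>0$. Lemma 3.4 gives $\chi(\beta)\le0$. It also gives

$$\langle L_J,\beta\rangle\le0\quad\text{for admissible }J,\tag{10}$$

because a nonzero map $\mathcal L_J\to\mathcal Q$ would yield a nonzero section of $S(\mathcal Q)$ as in (3).

Viewed on $W$, the form $P$ has a nonzero determinant. This is a section of $(\det W)^2(Kk)$ that vanishes to order at least $\rho_j(\omega)$ at $\lambda_j$. Hence $\Delta(\omega)\ge0$.

Next we show that

$$\langle L_J,\omega\rangle\le0\quad\text{for inadmissible }J.\tag{11}$$

Otherwise $\operatorname{Hom}(\mathcal L_J,\mathcal V)\ne0$. Then $s_J\ge0$, and $H^1(\mathcal Hom(\mathcal L_J,\mathcal V))=0$ by Lemma 3.2. The map to $\mathcal Hom(\mathcal L_J,\mathcal Q)$ is generically onto, so the latter sheaf has no $H^1$ and $\langle L_J,\beta\rangle\ge0$. As $\chi(\beta)\le0$, identity (7) forces $\langle L_J,\beta\rangle=0$ and $u_j(J,\beta)=0$ for all $j$. But $Q$ is a quotient of $\mathcal O^d$, so $\deg Q\ge0$. Then (6) gives $\langle L_J,\beta\rangle=c(s_J+1)+\deg Q>0$, a contradiction.

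We now use the description of the parity polytope (Jeroslow, 1975). The convex hull of the indicator vectors of the sets of one parity consists of those $\sigma\in[0,1]^\ell$ with $\|\sigma-\mathbf 1_J\|_1\ge1$ for every $J$ of the other parity.

If $k>0$, take $\sigma_j=\rho_j(\omega)/k$. For inadmissible $J$, (6) and (11) give

$$k\|\sigma-\mathbf 1_J\|_1=\sum_ju_j(J,\omega)\ge k+\Delta(\omega)\ge k.$$

So there are real $x_J\ge0$, indexed by admissible sets, such that $\sum x_JL_J$ has the same rank and the same $\rho_j$ as $\omega$. If $k=0$, take all $x_J=0$. The degree of $\omega$ exceeds that of $\sum x_JL_J$ by $\Delta(\omega)/2$. By Lemma 3.2,

$$0\le\langle\omega,\beta\rangle=\sum_Jx_J\langle L_J,\beta\rangle-\tfrac c2\Delta(\omega).$$

Every term on the right is nonpositive, so all of them vanish. Thus $\Delta(\omega)=\langle\omega,\beta\rangle=0$ and $\omega=\sum x_JL_J$. Moreover, $\langle L_J,\beta\rangle=0$ on $\mathcal C=\{J:x_J>0\}$.

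Two distant members of $\mathcal C$ would give $2\chi(\beta)\ge c>0$ by Lemma 3.1. So its members are pairwise adjacent. By (8) and (10), $a_J=\langle L_J,\omega+\beta\rangle$ equals $x_J$ on $\mathcal C$ and is nonpositive for every other admissible $J$. Hence $\mathcal C=\mathcal J$ and $k=A$. Finally, Lemma 3.4, (5) and (4) give

$$h=\chi(\omega+\beta)-\chi(\beta)=\chi(\omega)=\tfrac12\sum_{J\in\mathcal J}(a_J^2+a_J)=B.\qquad\square$$

### 3.3 The Singular Regime

**Proposition 3.2.** *Suppose the parameters are singular. Put $\gamma=\nu-\sum_{J\in\mathcal J}a_JL_J$, of rank $c=d-A$. Then*

$$\chi(\gamma)=\chi-B,\qquad0\le\rho_j(\gamma)\le c,\qquad\langle L_J,\gamma\rangle=0\quad(J\in\mathcal J).$$

*For general $U$, each $H_J$ with $J\in\mathcal J$ has dimension $a_J$, and the evaluation map $\bigoplus_{J\in\mathcal J}H_J\otimes\mathcal O(-s_J)\to\mathcal O^d$ is injective on every fibre.*

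*Proof.* We first show that the members of $\mathcal J$ are pairwise adjacent. Let $\mathcal C$ consist of those members that are adjacent to all the others, and put $\mathcal R=\mathcal J\setminus\mathcal C$. The type $\gamma'=\nu-\sum_{\mathcal C}a_JL_J$ has rank $c'>\sum_{\mathcal R}a_J$. By (8), $\langle L_J,\gamma'\rangle$ equals $0$ on $\mathcal C$ and $a_J$ on $\mathcal R$. By (4) and (5),

$$\chi(\gamma')=\chi-\sum_{\mathcal C}\binom{a_J+1}2\le\sum_{\mathcal R}\binom{a_J+1}2.$$

If $\mathcal R\neq\emptyset$, choose $J_0\in\mathcal R$ with $a_{J_0}$ largest. Some $J_1\in\mathcal R$ is distant from it, and Lemma 3.1 gives the contradiction

$$2\chi(\gamma')>c'(a_{J_0}+1)\ge\sum_{\mathcal R}a_J(a_J+1).$$

So $\mathcal C=\mathcal J$, $\gamma'=\gamma$ and $\chi(\gamma)=\chi-B\le0$.

If $\rho_j(\gamma)<0$, some $J\in\mathcal J$ contains $j$. If $\rho_j(\gamma)>c$, some $J\in\mathcal J$ omits $j$. In either case $u_j(J,\gamma)>c$, and (7) gives $\chi(\gamma)>0$. Therefore $0\le\rho_j(\gamma)\le c$, and bundles of type $\gamma$ exist.

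Fix $J\in\mathcal J$. Take $c$ parabolic line bundles whose codimensions add up to the $\rho_j(\gamma)$. Choose their degrees so that $\mathcal Hom(\mathcal L_J,\cdot)\cong\mathcal O(-1)$ for each. Their sum has type $\gamma$, since $\langle L_J,\gamma\rangle=0$, and it receives no nonzero map from $\mathcal L_J$. By Lemma 3.3, a single $\mathcal F$ of type $\gamma$ has $\operatorname{Hom}(\mathcal L_J,\mathcal F)=0$ for all $J\in\mathcal J$.

For adjacent sets, $\mathcal Hom(\mathcal L_J,\mathcal L_{J'})\cong\mathcal O(-1)$ by (8). Hence $\mathcal E=\mathcal F\oplus\bigoplus_{\mathcal J}\mathcal L_J^{\oplus a_J}$ has type $\nu$ and satisfies $\dim\operatorname{Hom}(\mathcal L_J,\mathcal E)=a_J$, the least possible value. Its evaluation map is injective on every fibre. Together these form an open property. Triviality of the underlying bundle is also open, being equivalent in degree zero to $H^0(E(-1))=0$. By Lemma 3.3, the property holds for some $U\in\mathcal U$, and hence for general $U$. □

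*Proof of Theorem 3.1.* If $k<d$, Proposition 3.1 gives $A<d$ and $B=h\ge\chi$, so the parameters are singular. Regular parameters therefore have $k=d$. Lemma 3.4 then gives $h=\chi$ and the required $P$. Its rank properties are open on $Z$, so such a $P$ exists for general $U$.

Now let the parameters be singular. By Proposition 3.2, bases of the $H_J$, $J\in\mathcal J$, are jointly independent over $\mathbb C(t)$. The solutions (3) thus span a space of dimension $B$ whose elements have rank at most $A<d$. If $k=d$, then $h=\chi\le B$, so this space would be all of $H(U)$, a contradiction. Hence $k<d$ and $h=B$. The formula for $\delta$ follows from (2). □

### 3.4 Global Identifiability

*Proof of Theorem 3.2.* If $\ell\le K+1$, then $\Phi$ is injective by the Vandermonde determinant.

Suppose the parameters are regular. Let $\mathcal Y$ be the complex Zariski closure of the image of $\mathbf q_K$. For generic $X$, the point $\mathbf q_K(X)$ is smooth on $\mathcal Y$, with tangent space $\operatorname{im}\mathcal D\mathbf q_K|_X$. If $X'$ is any signal in the same fibre, this tangent space contains $\operatorname{im}\mathcal D\mathbf q_K|_{X'}$.

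Take $P$ as in Theorem 3.1, with $\operatorname{im}P(\lambda_j)=\ker X_j$. By Lemma 2.1, $X_j'P(\lambda_j)=0$, so $X_j'$ vanishes on $\ker X_j$. Hence there are symmetric $C_j$ with

$$X_j'^TX_j'-X_j^TX_j=X_j^TC_jX_j.$$

With $\dot X_j=C_jX_j/2$, this says $\Gamma(X')-\Gamma(X)=\mathcal D\Gamma|_X(\dot X)$. Applying $\Phi$ gives $\mathcal D\mathbf q_K|_X(\dot X)=0$. Since $h=\chi$, the maps $\mathcal D\mathbf q_K|_X=\Phi\circ\mathcal D\Gamma|_X$ and $\mathcal D\Gamma|_X$ have equal rank, and therefore equal kernels. So $\Gamma(X')=\Gamma(X)$.

Now let the parameters be singular. If $\chi<B$, the generic fibre has larger dimension than any orbit. If $\chi=B$, then $\dim\mathcal Y=\dim Y$. The values with infinitely many preimages in $Y$ then form a semialgebraic set of smaller dimension, which $\mathbf q_K(X)$ generically avoids. The second orbit is obtained in Section A.2. □

### 3.5 Explicit Cases

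**Corollary 3.1.** *For every $M$ and $d\le n$,*

$$\delta(\mathbf q)=d(n-d-1)+\sum_j\binom{(m_j+d-n)_++1}2.$$

*For $d<n$, equality holds in (1) if and only if $\max_jm_j\le n-d$.*

*Proof.* If $\ell=1$ or $d=n$, this is Proposition 3.3 or 3.5 of Anonymous (2026), which give $nd-\binom{d+1}2$ and $\sum_j\binom{m_j}2$ respectively. Otherwise $\sum_jr_j>d$. For $P\in H(U)$, the polynomial $\det P$ has degree at most $d$ and at least $\sum_jr_j$ zeros with multiplicity, so it vanishes. Theorem 3.1 gives $h=B$. Only singletons can lie in $\mathcal J$, and

$$(a_{\{j\}})_+=\Big(d-\sum_{i\ne j}r_i\Big)_+=(m_j+d-n)_+.$$

Now use (2). □

**Corollary 3.2.** *Let $M$ have simple spectrum, $d\ge2$ and $K\ge1$. Put $s=\lceil K/2\rceil$, $b=n-sd$ and*

$$\eta=\begin{cases}d(b-s),&K\text{ odd},\\ \binom{b_++1}2-\binom{(b-d)_+}2-n,&K\text{ even}.\end{cases}$$

*Then $\delta(\mathbf q_K)=\eta_+$, and $\mathbf q_K$ is globally identifiable if and only if $\eta<0$. If $\eta<0$ and no eigenvector of $M$ is orthogonal to $\mathbf 1$, then $(\mathbf 1^TX,\mathbf q_K(X))$ determines a generic $X$ uniquely.*

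*Proof.* Here $\delta_0=0$, and adding two elements to $J$ lowers $a_J$ by $d-2$.

For odd $K$, singletons have $a_J=1-b$. If $b\le0$, then $A\ge n(1-b)\ge n-b\ge d$ and $\eta<0$. If $b\ge1$, then $A=B=0$, $-\chi=\eta$ and $\ell=n\ge K+2$.

For even $K$, we have $a_\emptyset=d-b$, and pairs have $a_J=2-b$. If $b\le1$, these give $A\ge d$, and $\eta<0$. If $b\ge2$, then $\mathcal J\subseteq\{\emptyset\}$, $A=(d-b)_+<d$ and $\ell\ge K+2$. The identity

$$-\chi=\binom{b+1}2-\frac{(b-d)(b-d-1)}2-n$$

then gives $B-\chi=\eta$. In all cases, Theorems 3.1 and 3.2 yield the first two claims.

For the last claim, $O(n)_{:M}$ consists of the $2^n$ sign changes of eigenvectors. For each such $O\ne\mathrm{id}$, the hypothesis gives $\mathbf 1^TO\ne\mathbf 1^T$. Thus $\mathbf 1^TOX\ne\mathbf 1^TX$ for generic $X$. □

## 4 DISCUSSION

The loss $\delta(\mathbf q_K)$ has two parts. The symmetries of $M$ contribute $\delta_0$, which no polynomial filter removes. The remainder is determined by the parameter count $\chi$ and the explicit solutions (3).

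**Implications for GNN design.** For simple spectrum, $\mathbf q$ needs $n-1$ channels for local identifiability. With any fixed $d\ge2$, taking $s=\lfloor n/(d+1)\rfloor+1$ and $K=2s-1$ gives global identifiability. The output then has at most $nd+d(d+1)$ coordinates, against the $nd$ required by dimension.

For $n=20$, local identifiability needs $19$, $15$ and $9$ channels at $K=1,2,3$. Counting parameters would wrongly suggest $13$ at $K=2$.

**Assumptions and limitations.** Theorem 3.1 has no excluded cases. Theorem 3.2 leaves one open: if $A<d$, $\chi=B$, $\ell\ge K+2$ and some $m_j\ge d$, we prove that there are finitely many orbits but do not decide whether there is only one. All results concern generic signals on a fixed graph in exact arithmetic. They do not bound the conditioning of recovery.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

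## A MATHEMATICAL PROOFS

### A.1 Genericity of Parabolic Bundles

*Proof of Lemma 3.2.* (1) Fix a type $\omega=(k,e,\rho)$ and put $\beta=\nu-\omega$. Subbundles $W\subseteq\mathcal O^d$ of rank $k$ and degree $e$ correspond to maps of degree $-e$ from $\mathbb P^1$ to a Grassmannian. The tangent space to the space of these maps is $H^0(W^*\otimes Q)$, where $Q=\mathcal O^d/W$. It has dimension $k(d-k)-de$, because $W^*\otimes Q$ is globally generated.

For fixed $W$, the Schubert condition $\dim(U_j\cap W|_{\lambda_j})=k-\rho_j$ has codimension $(k-\rho_j)\rho_j(\beta)$. So the pairs $(U,W)$ with $W$ of type $\omega$ have dimension at most

$$\dim\mathcal U+k(d-k)-de-\sum_j(k-\rho_j)\rho_j(\beta)=\dim\mathcal U+\langle\omega,\beta\rangle.$$

If $\langle\omega,\beta\rangle<0$, they project into a proper closed subset of $\mathcal U$. There are countably many types.

(2) Choose the $U_j$, $j\notin J$, to be coordinate subspaces, with the omitted coordinates running cyclically through $1,\dots,d$. Then $\mathcal Hom(\mathcal L_J,\mathcal V)$ is a sum of line bundles whose degrees differ by at most one. Hence its $H^0$ or its $H^1$ vanishes. Either vanishing is open in $U$. □

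*Proof of Lemma 3.3.* Take one example for each property, all of rank $k$ and degree $e$. For large $N$, each underlying bundle $E$ has $E(N)$ globally generated. On a curve, $k-1$ general sections of such a bundle are independent at every point. Thus each $E$ is an extension

$$0\to\mathcal O(-N)^{k-1}\to E\to\mathcal O(e+(k-1)N)\to0.$$

These extensions form a family over a vector space. Adding the choices of subspaces gives a family over a fibre product of Grassmann bundles, which is irreducible. The family contains all the examples, so each property defines a nonempty open subset of its base. These subsets intersect. □

### A.2 A Second Orbit in the Borderline Case

Assume $A<d$, $\chi=B$, $\ell\ge K+2$ and $m_j<d$ for all $j$. Take $\gamma$ and $c$ from Proposition 3.2, so that $\chi(\gamma)=0$. Put

$$w_j=c-\rho_j(\gamma)=d-r_j-\sum_{J\in\mathcal J,\ j\notin J}a_J\ \ge0.$$

**Lemma A.1.** *Every $w_j$ is positive.*

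*Proof.* By (7), each $J\in\mathcal J$ satisfies $\sum_i\binom{u_i(J,\gamma)+1}2=\binom{c+1}2$. So if one $u_i(J,\gamma)$ equals $c$, the others vanish.

Suppose $w_j=0$. Since $r_j<d$, some $J\in\mathcal J$ omits $j$, and $u_j(J,\gamma)=c$. Thus $\rho_i(\gamma)$ equals $c$ on $J\cup\{j\}$ and $0$ elsewhere. By (6),

$$0=\langle L_J,\gamma\rangle=cs_J+\sum_{J'\in\mathcal J}a_{J'}s_{J'}.$$

Hence every $J'\in\mathcal J$ has $s_{J'}=0$, that is, $|J'|=K$.

Since $\ell\ge K+2$, we can choose $i\notin J\cup\{j\}$. As $\rho_i(\gamma)=0<r_i$, some $J'\in\mathcal J$ contains $i$, and $u_i(J',\gamma)=c$. The vanishing of the other terms forces $J'\supseteq J\cup\{j\}$. This contradicts $|J'|=K$. □

**Lemma A.2.** *For generic $X$ and $G=\Gamma(X)$, there is $G'\in Y$ with $G'\ne G$ and $\Phi(G')=\Phi(G)$.*

*Proof.* Put $U_j=\ker X_j$. Let $W$ be the image of the evaluation map in Proposition 3.2, and let $Q=\mathcal O^d/W$. Then $Q$ has the rank and degree of $\gamma$. Let $I_j\subseteq U_j\cap W|_{\lambda_j}$ be spanned by the values at $\lambda_j$ of the $H_J$ with $J\in\mathcal J$ and $j\notin J$. It has codimension $r_j+w_j$ in $\mathbb C^d$. All these objects are defined over $\mathbb R$.

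Let $D\cong\bigoplus_j\mathrm{Sym}_{r_j+w_j}$ be the space of tuples of real symmetric matrices whose $j$th entry kills $I_j$. Put $Y'=Y\cap D$ and $\Lambda=\Phi(D)$. The tuples in $Y'$ with ranks exactly $r_j$ form a manifold containing $G$, of dimension

$$\dim Y'=\dim D-\sum_j\binom{w_j+1}2.$$

The rest of $Y'$ is a closed semialgebraic set $\Sigma$ of codimension $\min_j(w_j+1)$, which is at least two by Lemma A.1.

We claim that $\dim\Lambda=\dim Y'$. Let $p=\prod_j(t-\lambda_j)$. Lagrange interpolation gives $\sum_jg(\lambda_j)/p'(\lambda_j)=0$ whenever $\deg g\le\ell-2$. So the map $F\mapsto(F(\lambda_j)/p'(\lambda_j))_j$ embeds the real symmetric matrix polynomials of degree at most $\ell-K-2$ that kill $W$ into $D\cap\ker\Phi$. These polynomials are the real sections of $(\mathrm{Sym}^2Q^*)(\ell-K-2)$. By Riemann–Roch, they form a space of dimension at least

$$(\ell-K-1)\binom{c+1}2-(c+1)\deg Q=\sum_j\binom{w_j+1}2-\chi(\gamma)=\sum_j\binom{w_j+1}2.$$

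Thus $\dim\Lambda\le\dim Y'$. On the other hand, $h=\chi$ implies that $\Phi$ is injective on $T_GY\supseteq T_GY'$. The claim follows, and $G$ is a regular point of $\Phi:Y'\to\Lambda$.

This map is proper, since its first component is a sum of positive semidefinite matrices and bounds each summand. So $\Phi(\Sigma)$ is closed and semialgebraic of codimension at least two, and $\Omega=\Lambda\setminus\Phi(\Sigma)$ is connected. Over $\Omega$, we have a proper smooth map between manifolds of equal dimension. Its number of preimages therefore has the same parity at all regular values.

The point $-\Phi(G)$ has no preimage, because its first component has negative trace. It lies in $\Omega$, so the parity is even. If $G$ were the only preimage of $\Phi(G)$ in $Y'$, then $\Phi(G)$ would be a regular value in $\Omega$ with exactly one preimage. This contradiction proves the lemma and completes the proof of Theorem 3.2. □
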